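# A Short Proof of the Hermite Eigenstructure Ansatz for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the eigensystems of dot-product kernels on anisotropic Gaussian data. Karkada, Turnbull, Liu and Simon proved that if each level coefficient of the kernel is at most $\epsilon$ times the previous one, then the eigenvalues are monomials in the data variances up to relative error $O(\epsilon)$, and the eigenspaces lie within angle $O(\epsilon)$ of spaces of Hermite polynomials. We deduce this theorem, in every dimension and with all multiplicities, from a single inequality that follows from the linear independence of monomials. The only spectral theory we need is that a compact self-adjoint operator has an orthonormal eigenbasis. The same proof covers wide Gaussian kernels. For dot-product kernels it also improves the error to $O(\epsilon^2)$, which is optimal.

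## 1 Introduction

To predict how kernel regression will perform, one needs the eigenvalues and eigenfunctions of the kernel with respect to the data distribution. These are rarely available in closed form. The *Hermite eigenstructure ansatz* (HEA) of Karkada et al. (2026) approximates them using only the data covariance and the Taylor coefficients of the kernel. The main theorem of that paper justifies the ansatz for Gaussian data when the coefficients decay quickly.

The obstacle to a proof is that the spectrum has many scales. Seen from the eigenvalues of degree $N$, the higher-degree terms of the kernel are negligible, but the lower-degree terms are enormous and cannot be treated as a small perturbation. Must we analyze those terms before we can reach degree $N$?

It turns out that we need not. Rescale the kernel so that the eigenvalue of interest is $1$. The corresponding eigenfunction then has an image of bounded size. Distinct monomials cannot cancel one another, so each low-degree term contributes only a bounded amount to this image, however large its weight. Projecting away the low-degree polynomials leaves, up to a small error, an operator that is diagonal in the Hermite basis.

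This observation yields the following results.

- We give a short, self-contained proof of the HEA for fast-decaying dot-product kernels on Gaussian data, together with the companion result for wide Gaussian kernels (Theorem 1 and Corollary 2).
- We show that the rate for dot-product kernels is quadratic in $\epsilon$, and in general no better (Theorem 3).

## 2 Research Context and Related Works

**The original proof.** Karkada et al. (2026, Appendices I–K) first separate the spectrum into segments using the min-max principle. They isolate one segment using block matrix inversion, Cauchy interlacing and the Wielandt–Hoffman inequality. They identify it by comparison with the exponential kernel, which they diagonalize using Mehler's formula and a squeezing operator. Finally, they carry eigenspaces along this chain of comparisons with the Davis–Kahan theorem. We know of no other proof at this level of generality. We keep two of their ideas: truncating the kernel at degree $N$, and the picture that lower degrees act only to enforce orthogonality. We use none of the tools just listed.

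**Flat limits and graded matrices.** Orthogonal polynomials were already known to arise as limiting eigenvectors of wide kernel *matrices* (Barthelmé & Usevich, 2021). Usevich & Barthelmé (2024) simplified that theory and completed the multivariate case, examining one scale at a time through regularized inverses and Schur complements. They work with finite matrices that depend analytically on one parameter, whereas the theorem here concerns operators and is uniform over all fast-decaying sequences. Stewart (2001) gives related approximations for graded matrices. Turnbull & Simon (2026) use degree-by-degree Schur complements to describe kernel eigensystems on non-Gaussian data.

**Kernel spectra on anisotropic Gaussian data.** Zhu et al. (1997) diagonalized the Gaussian kernel exactly. Wortsman & Loureiro (2025) bound the eigenvalues of dot-product kernels up to constant factors, using the triangular relation between monomials and Hermite polynomials that we also use. Rizzi et al. (2026) make these bounds asymptotically exact for polynomial kernels in a high-dimensional limit, which is a different limit from ours.

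**Residual bounds.** Our key inequality has the form of a relative bound in the sense of Kato (1966, Chapter IV). The step from that inequality to eigenspaces adapts the classical principle that a small residual and a spectral gap force a small angle (see Davis & Kahan, 1970). We prove what we need directly.

## 3 Preliminaries

Let $\mu=\mathcal N(0,\Sigma)$ on $\mathbb R^d$, where $\Sigma=U\Gamma U^\top$ with $U$ orthogonal and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)\succ0$. Put $\tau=\operatorname{Tr}\Sigma$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the real space $L^2(\mu)$, and $|x|$ for Euclidean length. The operator $f\mapsto\langle u,f\rangle u$ is written $|u\rangle\langle u|$. For $\alpha\in\mathbb N_0^d$ we set $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $\gamma^\alpha=\prod_i\gamma_i^{\alpha_i}$.

### 3.1 Kernels and angles between eigenspaces

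We identify a kernel $K$ with the operator $(Kf)(x)=\int K(x,y)f(y)\,\mu(dy)$. Given $\epsilon>0$, we consider two types of kernel, each with *level coefficients* $(c_\ell)_{\ell\ge0}$.

**(a) Fast-decaying dot-product kernels.** These are the kernels
$$K(x,y)=\sum_{\ell\ge0}\frac{c_\ell}{\ell!}(x^\top y)^\ell,\qquad 0\le c_{\ell+1}\le\epsilon c_\ell\ \text{ for all }\ell .$$

**(b) Wide Gaussian kernels.** Here $K(x,y)=e^{-|x-y|^2/(2\sigma^2)}$ with $\sigma^{-2}=\epsilon$. The level coefficients are those of its restriction to the sphere of radius $\sqrt\tau$, namely $c_\ell=\epsilon^\ell e^{-\epsilon\tau}$.

**Definition 1 (Angle between subspaces).** For subspaces $W,V$ of the same finite dimension, let
$$\sin\angle(W,V)=\max_{w\in W,\ \|w\|=1}\operatorname{dist}(w,V).$$

This is the quantity $\|\sin\Theta\|_{\rm op}$ in the statement of Karkada et al. Indeed, the singular value decomposition of the projection $W\to V$ gives orthonormal bases $(w_j)$ and $(v_j)$ with $\langle w_i,v_j\rangle=\delta_{ij}\cos\theta_j$. The spaces $\operatorname{span}(w_j,v_j)$ are mutually orthogonal, and rotating each by $\theta_j$ carries $W$ onto $V$. The maximum above equals $\max_j\sin\theta_j$.

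### 3.2 Monomials and Hermite polynomials

In the whitened coordinates $z=\Gamma^{-1/2}U^\top x$, define
$$m_\alpha=\frac{z^\alpha}{\sqrt{\alpha!}},\qquad h_\alpha=\frac{1}{\sqrt{\alpha!}}\prod_i\mathrm{He}_{\alpha_i}(z_i),$$
where $\mathrm{He}_k$ is the monic probabilist's Hermite polynomial. We use three standard facts.

1. The $h_\alpha$ form an orthonormal basis of $L^2(\mu)$.
2. The difference $m_\alpha-h_\alpha$ is a combination of the $h_\beta$ with $|\beta|<|\alpha|$. In particular, the $m_\alpha$ are linearly independent.
3. We have $\|m_\alpha\|^2=\prod_i(2\alpha_i-1)!!/\alpha_i!\le2^{|\alpha|}$.

## 4 The Hermite Eigenstructure Ansatz: Intuition and Theorems

**Plan.** We recall what the ansatz predicts, show the mechanism of the proof in a small example, and then state the results.

**Definition 2 (Hermite eigensystem; Karkada et al., 2026).** The HEA assigns to $h_\alpha$ the eigenvalue $\lambda_\alpha=c_{|\alpha|}\gamma^\alpha$. Merging repeated values within a level, we call $(\lambda,V)$ a *Hermite pair of level $N$* if, for some $\zeta\in\{\gamma^\alpha:|\alpha|=N\}$,
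$$\lambda=c_N\zeta,\qquad V=\operatorname{span}\{h_\alpha:\ |\alpha|=N,\ \gamma^\alpha=\zeta\}.$$

### 4.1 Some intuition: large terms cannot cancel

Take $d=1$, $\Sigma=1$ and $K(x,y)=1+\epsilon xy+\epsilon^2x^2y^2/2$. At the scale of level $2$,
$$\epsilon^{-2}Kf=\epsilon^{-2}\langle m_0,f\rangle m_0+\epsilon^{-1}\langle m_1,f\rangle m_1+\langle m_2,f\rangle m_2 .$$
Suppose that $f$ is a unit eigenfunction with eigenvalue of order $\epsilon^2$. The left side is bounded and $m_0,m_1,m_2$ are independent, so all three coefficients on the right are bounded. Thus $f$ is a quadratic polynomial that is almost orthogonal to $1$ and $x$, which makes it close to $\pm h_2$.

### 4.2 The HEA for Gaussian data

> **Theorem 1 (The HEA holds on a Gaussian measure).** For every $N\ge0$ there are constants $C_N,D_N,\epsilon_N>0$, depending only on $N$ and $\Sigma$, with the following property. Let $0<\epsilon\le\epsilon_N$, let $K$ be of type (a) or (b) with $c_N>0$, and let $(\lambda,V)$ be a Hermite pair of level $N$. Then $K$ has exactly $\dim V$ eigenvalues, counted with multiplicity, in
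> $$[\lambda(1-C_N\epsilon),\ \lambda(1+C_N\epsilon)].$$
> The span $W$ of their eigenfunctions satisfies $\sin\angle(W,V)<D_N\epsilon$.

Case (a) is Theorem 2 of Karkada et al., in the precise form given in their Appendix K.3. Case (b) is their Theorem 1. The conditions $c_N>0$, $\epsilon>0$ and $\Sigma\succ0$ lose nothing, as Appendix A.4 explains.

*Proof sketch (full proof in Appendix A).* Let $A=K/\lambda-I$, and let $Q$ project away the polynomials of degree below $N$. The argument of Section 4.1 gives
$$\|QAf-Bf\|\le C\epsilon\,(\|f\|+\|Af\|)\qquad\text{for all }f,$$
where $B$ is a fixed diagonal operator with null space $V$. Taking $f\in W$ bounds the angle and shows that $\dim W\le\dim V$. Taking $Af\in V$ gives the reverse inequality.

The eigenvalues found in Theorem 1 account for the whole top of the spectrum, in the predicted order.

> **Corollary 2 (The eigenvalues match in order).** Let $K$ be of type (a) or (b) with $c_N>0$, and let $\epsilon$ be small enough in terms of $N$ and $\Sigma$. For each $i\le\binom{N+d}{d}$, the $i$-th largest eigenvalue of $K$ lies in the interval that Theorem 1 places around the $i$-th largest $\lambda_\alpha$.

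### 4.3 A sharp rate for dot-product kernels

Karkada et al. (2026, Appendix I.2) found that the exponential kernel converges at rate $\epsilon^2$, and regarded this as exceptional. In fact every kernel of type (a) converges at least this fast.

> **Theorem 3 (Quadratic convergence).** For kernels of type (a), Theorem 1 holds with $C_N\epsilon^2$ and $D_N\epsilon^2$ in place of $C_N\epsilon$ and $D_N\epsilon$, after a change of constants. In general, neither exponent can be increased.

*Proof sketch (full proof in Appendix B).* A function with the parity of $N$ is orthogonal to all monomials of degree $N\pm1$. The nearest levels that affect it are therefore two steps away.

## 5 Discussion

The proof uses little about the Gaussian measure. Its moments control the tail of the kernel, and its monomials are independent. The one special property is that monomials of equal degree become orthonormal once lower degrees are projected away. This makes $B$ diagonal and produces the formula $\lambda_\alpha=c_{|\alpha|}\gamma^\alpha$, so no exactly solvable kernel is needed to identify the limit.

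As in the original theorem, the constants depend on $N$ and $\Sigma$. We make no claim about limits in which the dimension grows, or about the accuracy of the HEA on real datasets.

## References

- S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42(1):17–57, 2021.
- C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7(1):1–46, 1970.
- D. Karkada, J. Turnbull, Y. Liu and J. B. Simon. Predicting kernel regression learning curves from only raw data statistics. *ICLR*, 2026. arXiv:2510.14878.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- L. Rizzi, A. Wortsman Zurich and B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.
- G. W. Stewart. On the eigensystems of graded matrices. *Numer. Math.* 90:349–370, 2001.
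- J. Turnbull and J. Simon. You don't need feature learning to do in-context learning. arXiv:2611.13431, 2026.
- K. Usevich and S. Barthelmé. Computing asymptotic eigenvectors and eigenvalues of perturbed symmetric matrices. arXiv:2407.17047, 2024.
- A. Wortsman and B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.
- H. Zhu, C. K. I. Williams, R. Rohwer and M. Morciniec. Gaussian regression and optimal finite dimensional linear models. Technical report, Aston University, 1997.

## Appendix A: Proof of Theorem 1

Fix a Hermite pair $(\lambda,V)$ of level $N$, with $\lambda=c_N\zeta$. The notation $O(\cdot)$ bounds the norm of a number, function or operator. All constants, including the threshold below which $\epsilon$ counts as small, depend only on $N$ and $\Sigma$. Since $\zeta$ takes finitely many values, we may choose them uniformly in $\zeta$.

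### A.1 Part 1: Truncating the kernel

The multinomial theorem gives $(x^\top y)^\ell/\ell!=\sum_{|\alpha|=\ell}\gamma^\alpha m_\alpha(x)m_\alpha(y)$. Hence
$$K/\lambda=\sum_\alpha a_\alpha|u_\alpha\rangle\langle u_\alpha|,\qquad a_\alpha=\lambda_\alpha/\lambda,$$
where $u_\alpha=m_\alpha$ in case (a), and $u_\alpha=\rho\,m_\alpha$ with $\rho(x)=e^{\epsilon(\tau-|x|^2)/2}$ in case (b). For $\epsilon\tau\le1/4$ we have $0<\rho\le2$ and $|\rho(x)-1|\le\epsilon\,\big|\tau-|x|^2\big|$. So in both cases $\|u_\alpha\|\le2\|m_\alpha\|$ for all $\alpha$, and
$$u_\alpha=m_\alpha+O(\epsilon)\qquad\text{for }|\alpha|\le N.\tag{1}$$

In both cases $c_{\ell+1}\le\epsilon c_\ell$, so the weights satisfy
$$a_\alpha=\gamma^\alpha/\zeta\ \text{ for }|\alpha|=N,\qquad 1/a_\alpha=O(\epsilon^{N-|\alpha|})\ \text{ for }|\alpha|<N.\tag{2}$$
Since $\|m_\alpha\|^2\le2^{|\alpha|}$ and $\sum_{|\alpha|=\ell}\gamma^\alpha\le\tau^\ell$, we also have
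$$\sum_{|\alpha|=N+k}a_\alpha\|u_\alpha\|^2\le\frac{4(2\tau)^N}{\zeta}\,(2\tau\epsilon)^k\qquad\text{for }k\ge1.\tag{3}$$
The series for $K$ therefore converges in Hilbert–Schmidt norm. Thus $K$ is compact and self-adjoint, and it has an orthonormal eigenbasis. Summing (3) over $k$ gives
$$K/\lambda=\sum_{|\alpha|\le N}a_\alpha|u_\alpha\rangle\langle u_\alpha|+O(\epsilon).\tag{4}$$

### A.2 Part 2: The key inequality

Let $Q$ be the orthogonal projection whose null space consists of the polynomials of degree below $N$. Then $Qm_\alpha=0$ for $|\alpha|<N$, and $Qm_\alpha=h_\alpha$ for $|\alpha|=N$. Define
$$A=K/\lambda-I,\qquad B=\sum_{|\alpha|=N}a_\alpha|h_\alpha\rangle\langle h_\alpha|-I .$$

> **Lemma 4.** There is a constant $C>0$ such that, for small $\epsilon$ and all $f\in L^2(\mu)$,
> $$\|QAf-Bf\|\le C\epsilon\,(\|f\|+\|Af\|).$$

*Proof.* Scale $f$ so that $\|f\|+\|Af\|=1$, and put $t_\alpha=a_\alpha\langle u_\alpha,f\rangle$ for $|\alpha|\le N$. By (4),
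$$f+Af=\sum_{|\alpha|\le N}t_\alpha u_\alpha+O(\epsilon).\tag{5}$$
The left side has norm at most $1$. By (1), the Gram matrix of these $u_\alpha$ is within $O(\epsilon)$ of the Gram matrix of the $m_\alpha$, which is fixed and positive definite. Hence every $t_\alpha$ is $O(1)$.

For $|\alpha|<N$, it follows from (1) and (2) that
$$\langle m_\alpha,f\rangle=t_\alpha/a_\alpha+O(\epsilon)=O(\epsilon).$$
These $m_\alpha$ form a fixed basis of $\ker Q$, so $f=Qf+O(\epsilon)$. For $|\alpha|=N$, this gives
$$t_\alpha=a_\alpha\langle m_\alpha,Qf\rangle+O(\epsilon)=a_\alpha\langle h_\alpha,f\rangle+O(\epsilon).$$
Now replace $u_\alpha$ by $m_\alpha$ in (5), at a cost of $O(\epsilon)$, and apply $Q$:
$$Qf+QAf=\sum_{|\alpha|=N}t_\alpha h_\alpha+O(\epsilon)=f+Bf+O(\epsilon).$$
Since $Qf=f+O(\epsilon)$, the lemma follows. $\square$

### A.3 Part 3: Eigenvalues and eigenspaces

The operator $B$ is diagonal in the Hermite basis, with entries $\gamma^\alpha/\zeta-1$ at level $N$ and $-1$ elsewhere. Its null space is $V$. Let $g\in(0,1]$ be the smallest absolute value of a nonzero entry. Then $g$ does not depend on the kernel, and $\|Bf\|\ge g\operatorname{dist}(f,V)$ for all $f$.

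Put $\eta=2C\epsilon$, and take $\epsilon$ small enough that $2\eta<g$. Let $W$ be the span of the eigenfunctions of $K$ with eigenvalues in $[\lambda(1-\eta),\lambda(1+\eta)]$. Equivalently, these are the eigenfunctions of $A$ with eigenvalues in $[-\eta,\eta]$.

If $w\in W$ is a unit vector, then $\|Aw\|\le\eta$, and Lemma 4 gives
$$g\operatorname{dist}(w,V)\le\|Bw\|\le\eta+\frac\eta2(1+\eta)<2\eta .\tag{6}$$
In particular $\operatorname{dist}(w,V)<1$. So no unit vector of $W$ is orthogonal to $V$, and $\dim W\le\dim V$.

Suppose that $\dim W<\dim V$. Then some unit vector $v\in V$ is orthogonal to $W$. All eigenvalues of $A$ on $W^\perp$ exceed $\eta$ in absolute value, so $v=Af$ for some $f$ with $\|f\|\le1/\eta$. Since $Qv=v$ and $Bv=0$, Lemma 4 gives
$$1=\langle v,\,QAf-Bf\rangle\le\frac\eta2\Big(\frac1\eta+1\Big)<1,$$
a contradiction.

Hence $\dim W=\dim V$, and (6) says that $\sin\angle(W,V)<2\eta/g$. This proves Theorem 1 with $C_N=2C$ and $D_N=4C/\min_\zeta g$. $\blacksquare$

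### A.4 Degenerate cases

Suppose that $c_N=0$, and let $M\le N$ be the first index with $c_M=0$. Then $K=\sum_{|\alpha|<M}\lambda_\alpha|m_\alpha\rangle\langle m_\alpha|$ with positive weights. Its null space is the closed span of the $h_\alpha$ with $|\alpha|\ge M$, exactly as the HEA predicts. All these levels share the eigenvalue $0$, so its multiplicity must be counted across them together.

If $\epsilon=0$ in case (a), then $K=c_0|h_0\rangle\langle h_0|$ and the HEA is exact. If $\Sigma$ is singular, then $\mu$ is supported on the range of $\Sigma$, and Theorem 1 applies on that subspace.

## Appendix B: Proofs of Corollary 2 and Theorem 3

### B.1 Proof of Corollary 2

Let $r=\binom{N+d}{d}$ be the number of $\alpha$ with $|\alpha|\le N$, and apply Theorem 1 at levels $0,\dots,N$. For two distinct Hermite pairs of the same level, the ratio of their eigenvalues is a fixed number other than $1$. For pairs of different levels, the ratio of the higher-level eigenvalue to the lower-level one is $O(\epsilon)$. So the intervals are disjoint for small $\epsilon$. Together they contain $r$ eigenvalues of $K$, each at least a fixed positive multiple of $c_N$.

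The span of any $r+1$ orthonormal eigenfunctions contains a unit vector $f$ orthogonal to every $u_\alpha$ with $|\alpha|\le N$. By (4), $\|Kf\|=O(\epsilon c_N)$. Hence the $(r+1)$-st largest eigenvalue of $K$ is $O(\epsilon c_N)$. The same bound holds for every $\lambda_\alpha$ with $|\alpha|>N$, since $\lambda_\alpha\le c_N\tau^N(\epsilon\tau)^{|\alpha|-N}$.

The intervals therefore contain precisely the top $r$ eigenvalues of each system, with equal counts in each interval. $\blacksquare$

### B.2 Proof of Theorem 3

Let $\mathcal H=\{f\in L^2(\mu):f(-x)=(-1)^Nf(x)\}$. This closed subspace contains $V$ and is invariant under $A$, $B$ and $Q$. Every $f\in\mathcal H$ is orthogonal to the $m_\alpha$ with $|\alpha|=N\pm1$.

The proof of Lemma 4 has three sources of error. For a kernel of type (a) and $f\in\mathcal H$, each of them improves.

1. The error in (1) is zero, because $u_\alpha=m_\alpha$.
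2. The remainder in (5) has no contribution from level $N+1$, so it is $O(\epsilon^2)$ by (3).
3. The quantity $\langle m_\alpha,f\rangle=t_\alpha/a_\alpha$ vanishes for $|\alpha|=N-1$, and is $O(\epsilon^2)$ for $|\alpha|\le N-2$ by (2).

Thus Lemma 4 holds on $\mathcal H$ with $\epsilon^2$ in place of $\epsilon$. Running Part 3 inside $\mathcal H$ produces $\dim V$ orthonormal eigenfunctions with eigenvalues $\lambda(1+O(\epsilon^2))$, whose span $W'$ satisfies $\sin\angle(W',V)=O(\epsilon^2)$. For small $\epsilon$, the space $W'$ lies in the space $W$ of Theorem 1. The dimensions agree, so $W'=W$, and the shorter interval contains no further eigenvalues of $K$.

For sharpness, take the kernel of Section 4.1 and $N=0$. The function $h_1$ has eigenvalue $\epsilon$. Since $m_2=h_2+h_0/\sqrt2$, the rest of $K$ acts on $\operatorname{span}(h_0,h_2)$ by the matrix
$$\begin{pmatrix}1+\epsilon^2/2&\epsilon^2/\sqrt2\\ \epsilon^2/\sqrt2&\epsilon^2\end{pmatrix}.$$
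The HEA predicts the top eigenpair $(1,h_0)$. The true top eigenvalue is $1+\epsilon^2/2+O(\epsilon^4)$, and its eigenfunction makes an angle $\epsilon^2/\sqrt2+O(\epsilon^4)$ with $h_0$. $\blacksquare$
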